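\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,latexsym}

\newcommand{\argmax}{\mathop{\mbox{\rm arg\,max}}}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}
\sloppy

\title{Minimax-Optimal Policy Selection in Constrained Markov Decision
Processes with One Simulation per Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study the selection, by simulation, of an optimal feasible policy from a
finite set in a discounted Markov decision process with bounded rewards and
costs and one constraint. The loss of a policy is the larger of its value
shortfall and its constraint violation. Assuming that some policy is feasible,
we give an algorithm that simulates one trajectory per iteration and has
average expected loss $O(1/N)$ over $N$ iterations, even if the optimum lies on
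the constraint boundary. Each policy adds the reciprocal of its gap to the
constant, with a logarithmic factor only if it is infeasible and more valuable
than the optimum. For black-box simulation and any prescribed lower bounds in
$(0,1/4]$ on the losses of all policies but one, the bound is minimax optimal
up to a universal factor once $N$ is at least 32 times the number of policies.
Almost surely the output is eventually optimal, ties being allowed, and the
error probability decays exponentially if some optimal policy is strictly
feasible.
\end{abstract}

\begin{IEEEkeywords}
constrained Markov decision processes, simulation, sleeping experts, minimax
rate, learning algorithm
\end{IEEEkeywords}

\section{Introduction}

Let the state of a controlled system evolve by $x_{t+1}=f(x_t,a_t,w_t)$,
$t\geq 0$, from a fixed state $x_0=x$. Here $x_t\in X$, $a_t\in A(x_t)$, and the
disturbances $w_t$ are independent and uniform on $[0,1]$. A reward function
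$R$, a cost function $C$, and discount factors $\gamma,\beta\in(0,1)$ complete
a constrained Markov decision process (CMDP)~\cite{altman}. The value and the
cost of a policy $\pi$ are
\[
V^{\pi}=E\biggl[\sum_{t=0}^{\infty}\gamma^tR(x_t,\pi(x_t),w_t)\biggr],\qquad
J^{\pi}=E\biggl[\sum_{t=0}^{\infty}\beta^tC(x_t,\pi(x_t),w_t)\biggr].
\]
We take $R$ and $C$ to be bounded and scaled so that $0\leq R\leq 1-\gamma$ and
$0\leq C\leq 1-\beta$. Then $V^\pi,J^\pi\in[0,1]$.

We are given a set $\Pi$ of $M\geq 2$ policies and a level $K>0$. A policy is
\emph{feasible} if $J^\pi\leq K$, and we assume throughout that $\Pi$ contains
one. Let $V^*$ be the largest value of a feasible policy in $\Pi$, and call the
feasible policies with this value \emph{optimal}. As in~\cite{chen}, the
\emph{loss} of $\pi$ is
\[
\ell(\pi)=\max\{V^*-V^\pi,\;J^\pi-K\}\in[0,1].
\]
It vanishes exactly at the optimal policies. Let $\Delta_{\min}$ be the least
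positive loss in $\Pi$ (or 1 if there is none). With $y^+=\max\{y,0\}$, define
the \emph{gap} and the \emph{excess value} of $\pi$ by
\[
\Delta_\pi=\max\{\ell(\pi),\Delta_{\min}\},\qquad D_\pi=(V^\pi-V^*)^+ .
\]
Only an infeasible policy can have $D_\pi>0$.

The CMDP is accessed through a black-box simulator. At iteration $n$, an
algorithm chooses one policy and observes the states, rewards, and costs along
one trajectory of it. The disturbances are drawn afresh and are neither seen
nor controlled by the algorithm. The algorithm then outputs an estimate
$\pi(n)\in\Pi$ of an optimal policy, which need not be the policy just
simulated. Its expected performance is measured by
\[
\bar\ell_N=\frac1N\sum_{n=1}^N E[\ell(\pi(n))].
\]
This bounds both $V^*-\frac1N\sum_{n}E[V^{\pi(n)}]$ and the average violation
$\frac1N\sum_n E[(J^{\pi(n)}-K)^+]$.

Our starting point is the work of Chang~\cite{chang}, who treated the policies
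with sample cost at most $K$ as the awake experts of a sleeping-experts
problem~\cite{kleinberg}. His algorithms FTAL and AUER have expected
performance bounds of order $1/N$ and $\ln N/N$. The constants are sums of
reciprocal differences between neighboring values, and the benchmark is the
best policy in the \emph{estimated} feasible set. For FTAL he also gave an
exponential probability bound when all values are distinct. Both algorithms
simulate all $M$ policies at every iteration, and avoiding this enumeration was
left open. Both can also fail to converge to an optimal policy whose cost
equals $K$; an example is in Section~\ref{sec:pal}.

We present an algorithm, ``penalized-awake-leader'' (PAL), that uses one
trajectory per iteration and is given neither $N$ nor the gaps.
Theorem~\ref{thm:exp} shows that, for a universal constant $c$ and all $N$,
\begin{equation}
\bar\ell_N\leq\frac cN\sum_{\pi\in\Pi}
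\frac{\ln(e+D_\pi/\Delta_\pi)}{\Delta_\pi}.
\label{eq:intro}
\end{equation}
The benchmark is the true constrained optimum, ties are allowed, and the slack
of the constraint at the optimum does not enter.

Theorem~\ref{thm:lower} gives a converse. Fix any
$d_1,\ldots,d_{M-1}\in(0,1/4]$, and consider the problems with $K=1/2$ in which
one policy is optimal and the others have losses at least
$d_1,\ldots,d_{M-1}$. For every $N\geq 32M$, PAL is minimax optimal on this
class up to a universal factor. For large $N$ the minimax value of $\bar\ell_N$
is
\[
\Theta\biggl(\frac1N\sum_{i=1}^{M-1}\frac{\ln(1/d_i)}{d_i}\biggr).
\]
The same theorem shows that the dependence of~(\ref{eq:intro}) on
$D_\pi/\Delta_\pi$ is of the right order when the $d_i$ are equal. Finally,
Theorem~\ref{thm:as} shows that almost surely $\pi(n)$ is optimal for all large
$n$, and that the error probability decays exponentially if some optimal policy
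has cost below $K$.

Later work has mostly treated this problem as a constrained bandit. Chen,
Gangrade, and Saligrama~\cite{chen} obtain, for our loss, a bound with leading
term of order $(\ln N/N)\sum_\pi1/\Delta_\pi$; see also~\cite{kagrecha}. In
their model the sampled arm is the one that incurs the loss, and they show that
$\ln N$ is then unavoidable. Convergence of the probability of selecting a best
feasible arm is studied in~\cite{chang2}, and fixed-confidence identification
in~\cite{katz,das}. Faizal and Nair~\cite{faizal} prove an exponential error
bound for a known budget. Their gaps are capped by the slack of the optimal
arm, so the bound becomes trivial as that slack tends to zero. Without a
constraint, sampling one arm while recommending another is the decoupled bandit
problem~\cite{avner}. With a unique best arm, it has cumulative regret bounds
$O(M/\Delta_{\min})$~\cite{rouyer,kim} and
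$O((M\sum_\pi\Delta_\pi^{-2})^{1/2})$~\cite{jin}, which come with adversarial
guarantees that we do not consider. When all $D_\pi$ vanish, the sum
in~(\ref{eq:intro}) is at most of the order of either bound. To our knowledge,
neither a $1/N$ bound free of the slack nor a matching lower bound was known
for the constrained problem.

Several of our devices come from earlier work. Optimism about both reward and
cost is used in~\cite{chen}. A confidence radius that depends on the ratio of
the sample size to a target size goes back to MOSS~\cite{moss}. Relaxing the
tolerance of a test as its sample grows is an idea of Grossman and
Moshkovitz~\cite{grossman}, and tying the final sample size to the effort
already spent resembles the stopping rule of lil'UCB~\cite{jamieson}. Our
output step is a variant of FTAL. The new ingredients are an index in which
evidence of infeasibility is charged an exponentially growing but finite
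penalty, and a lower-bound construction in which the losses from different gap
scales add up.

\section{Algorithm}
\label{sec:algo}

We avoid truncation bias by the usual random horizon. A \emph{rollout} of $\pi$
draws independent times $t_R$ and $t_C$ with
$\Pr\{t_R=t\}=(1-\gamma)\gamma^t$ and $\Pr\{t_C=t\}=(1-\beta)\beta^t$, and
simulates $\pi$ through time $\max\{t_R,t_C\}$. It returns the reward at time
$t_R$ divided by $1-\gamma$ and the cost at time $t_C$ divided by $1-\beta$.
This pair lies in $[0,1]^2$ and has mean $(V^\pi,J^\pi)$. The expected number
of transitions is at most $1/(1-\gamma)+1/(1-\beta)$, whatever the sizes of the
state and action spaces.

PAL is built from two subroutines. The first checks, to accuracy of order
$\epsilon$, that $\pi$ is feasible and has value at least $\theta$. The
\emph{strength} $L$ controls false rejections and $q$ controls false
acceptances. The numbers $L$, $q$, and $1/\epsilon$ are positive integers.

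\noindent\textbf{Confirm$(\pi,\theta,L,q,\epsilon)$}
\begin{itemize}
\item[1.] \textbf{Initialization:} Let $I$ be the least integer $I\geq0$ with
$16^IL\geq q$.
\item[2.] \textbf{Loop:} for stages $i=0,\ldots,I$
  \begin{itemize}
  \item[2.1] Take $4\cdot16^iL/\epsilon^2$ new rollouts of $\pi$, with sample
  means $\hat V$ and $\hat J$.
  \item[2.2] \textbf{If}
  $\max\{\theta-\hat V,\hat J-K\}>(4-3\cdot2^{-i})\epsilon$, \textbf{Then}
  reject and stop.
  \end{itemize}
\item[3.] Accept.
\end{itemize}

The second subroutine looks for a policy with loss of order $2^{-k}$. It always
works on a policy with the highest index $u$, while the others sleep. A policy
that appears infeasible is not removed. Its index is lowered by a finite
amount, and it wakes up if all other indices fall below its own. Thus more
evidence is needed to set a policy aside when more value is at stake.

\noindent\textbf{Search$(k)$}
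\begin{itemize}
\item[1.] \textbf{Initialization:} Set $\epsilon=2^{-k}$ and $q=0$. For all
$\pi\in\Pi$, set $u(\pi)=1$, $j(\pi)=0$, and $L(\pi)=1$. No policy is cleared.
\item[2.] \textbf{Loop:} choose $\pi\in\argmax_{\pi'\in\Pi}u(\pi')$, perform the
one step below that applies, and repeat.
  \begin{itemize}
  \item[2.1] \textbf{Screening} (if $\pi$ is not cleared): Let $j=j(\pi)$. Take
  $4^j$ new rollouts of $\pi$, with sample means $\hat V_j^\pi$ and
  $\hat J_j^\pi$. Put
  \[
  g_j=|j-k|,\qquad z_j^\pi=\bigl(2^j(\hat J_j^\pi-K)-g_j\bigr)^+,
  \]
  \[
  U_j^\pi=\hat V_j^\pi+2g_j2^{-j}-\epsilon\exp\bigl((z_j^\pi)^2/8\bigr).
  \]
  Set $u(\pi)\leftarrow U_j^\pi$ and $j(\pi)\leftarrow j+1$. \textbf{If}
  $j\geq k$ and $\hat J_j^\pi\leq K+\epsilon$, \textbf{Then} mark $\pi$ as
  cleared.
  \item[2.2] \textbf{Testing} (if $\pi$ is cleared): Set $q\leftarrow q+1$ and
  run Confirm$(\pi,u(\pi),L(\pi),q,\epsilon)$. \textbf{If} it accepts,
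  \textbf{Then} return $\pi$. \textbf{Else} set
  $u(\pi)\leftarrow u(\pi)-\epsilon2^{L(\pi)}$ and then
  $L(\pi)\leftarrow2L(\pi)$.
  \end{itemize}
\end{itemize}

PAL runs these searches in succession and keeps the latest result as its
candidate. Half of the iterations go to a cyclic sweep of $\Pi$, which is used
only to overrule a clearly bad candidate. The sweep provides the exponential
error rate.

\noindent\textbf{Penalized-Awake-Leader (PAL)}
\begin{itemize}
\item[1.] \textbf{Initialization:} Let the candidate $\sigma$ be any fixed
policy in $\Pi$.
\item[2.] \textbf{Loop:} for $n=1,2,\ldots$
  \begin{itemize}
  \item[2.1] \textbf{Simulation:} \textbf{If} $n$ is odd, \textbf{Then} take
  the next rollout required by the sequence Search$(0)$, Search$(1),\ldots$,
  and whenever a search returns a policy, make it the new $\sigma$.
  \textbf{Else} take one sweep rollout of the next policy in a fixed cyclic
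  order of $\Pi$.
  \item[2.2] \textbf{Feasible-Policy Set Estimation:} Let
  $m=\lfloor n/(2M)\rfloor$. For $m\geq1$, let $\bar V_m^\pi$ and
  $\bar J_m^\pi$ be the means of the first $m$ sweep rollouts of $\pi$, and put
  \[
  \eta_m=\sqrt{\ln(2Mm)/m},\qquad
  \Pi_m=\{\pi\in\Pi:\bar J_m^\pi\leq K+\eta_m\}.
  \]
  Call $\sigma$ \emph{vetoed} if $\bar J_m^\sigma>K+3\eta_m$, or if some $\pi$
  has both $\bar J_m^\pi\leq K-\eta_m$ and
  $\bar V_m^\pi>\bar V_m^\sigma+4\eta_m$.
  \item[2.3] \textbf{Output:} \textbf{If} $m\geq1$, $\Pi_m\neq\emptyset$, and
  $\sigma$ is vetoed, \textbf{Then} output a \emph{leader}
  $\pi(n)\in\argmax_{\pi\in\Pi_m}\bar V_m^\pi$. \textbf{Else} output
  $\pi(n)=\sigma$.
  \end{itemize}
\end{itemize}
The sweep statistics change only once every $2M$ iterations, so steps 2.2 and
2.3 take constant amortized work per iteration.

\section{Convergence Analysis}
\label{sec:conv}

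Below, $c$ denotes a positive universal constant whose value may change from
one occurrence to the next. We use Hoeffding's inequality~\cite{hoeff}: the
mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by
$y\geq 0$ or more with probability at most $e^{-2ny^2}$, and the same holds for
the lower tail.

We first analyze the subroutines. Part (c) of the next lemma says that the long
stages of Confirm are paid for only in proportion to the probability of
acceptance.

\begin{lem}
\label{lem:test}
Let $\omega=\max\{\theta-V^\pi,J^\pi-K\}$, and let $p$ be the probability that
Confirm$(\pi,\theta,L,q,\epsilon)$ accepts.
\begin{itemize}
\item[(a)] If $\omega\leq0$, then $1-p\leq3e^{-8L}$.
\item[(b)] If $\omega\geq(4+y)\epsilon$ with $y>0$, then $p\leq e^{-8qy^2}$.
\item[(c)] The expected number of rollouts is at most
$(72L+140qp)/\epsilon^2$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
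Put $b_i=4\epsilon(1-2^{-i})$. The tolerance at stage $i$ equals both
$b_i+2^{-i}\epsilon$ and $b_{i+1}-2^{-i}\epsilon$. By Hoeffding's inequality,
stage $i$ is failed with probability at most $2e^{-8L4^i}$ if
$\omega\leq b_i$, and it is passed with probability at most $e^{-8L4^i}$ if
$\omega\geq b_{i+1}$.

Let $h$ be the least $i\geq0$ with $\omega\leq b_i$, and $h=\infty$ if there is
none. Given that stage $h$ is reached, the probability of rejection is at most
$2\sum_{i\geq0}e^{-8L4^i}\leq3e^{-8L}$. The case $h=0$ is (a). The last stage
has at least $4q/\epsilon^2$ rollouts and tolerance less than $4\epsilon$,
which gives (b).

For (c), let $2\leq i\leq\min\{h,I\}$. Stage $i$ is reached only if stage $i-2$
is passed, and $\omega>b_{i-1}$. So the stages $i\leq h$ use on average at most
\[
\frac{4L}{\epsilon^2}\biggl(1+16+\sum_{i\geq2}16^ie^{-8\cdot4^{i-2}}\biggr)
\leq\frac{72L}{\epsilon^2}
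\]
rollouts. There are further stages only if $h<I$. Then $I\geq 1$ and
$16^IL<16q$, so all stages together contain at most $70q/\epsilon^2$ rollouts.
Moreover, stage $h$ is reached with probability at most
$p/(1-3e^{-8})\leq2p$.
\end{IEEEproof}

The first theorem bounds the accuracy and the cost of one search. Neither bound
contains a factor $\ln M$.

\begin{thm}
\label{thm:search}
Let $k\geq0$, $\epsilon=2^{-k}$, $a_\pi=\max\{1,\ell(\pi)/\epsilon\}$, and
$\Lambda_\pi=\ln(e+D_\pi/\epsilon)$. Search$(k)$ stops almost surely. Its
result $\sigma_k$ and its number $T_k$ of rollouts satisfy
\[
E[\ell(\sigma_k)^3]\leq c\,\epsilon^3,\qquad
E[T_k]\leq c\sum_{\pi\in\Pi}\frac{\Lambda_\pi+\ln^2a_\pi}{a_\pi^2\epsilon^2}.
\]
\end{thm}
\begin{IEEEproof}
\emph{Step 1: Screening errors.} Regard the screening samples for all $\pi$ and
all $j\geq0$ as drawn in advance, independently of the samples used in tests.
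Define
\[
W_\pi=\sup_{j\geq0}\Bigl(2^j\max\{|\hat V_j^\pi-V^\pi|,|\hat J_j^\pi-J^\pi|\}
-g_j\Bigr)^+ .
\]
By Hoeffding's inequality, for $y\geq0$,
\begin{equation}
\Pr\{W_\pi>y\}\leq4\sum_{j\geq0}e^{-2(y+g_j)^2}
\leq4e^{-2y^2}\sum_{i\in\mathbb Z}e^{-2i^2}\leq6e^{-2y^2}.
\label{eq:W}
\end{equation}
Both errors at stage $j$ are at most $(g_j+W_\pi)2^{-j}$, and therefore
\begin{equation}
U_j^\pi\leq V^\pi+(3g_j+W_\pi)2^{-j}-\epsilon\exp\bigl((z_j^\pi)^2/8\bigr).
\label{eq:U}
\end{equation}
For $j\geq k$ we have $2^{-j}=\epsilon2^{-g_j}$ and $g_j2^{-g_j}\leq1/2$, so
the right side is at most $V^\pi+\epsilon(W_\pi+1)$. A test of strength
$L\geq2$ follows a rejection of the same policy at strength $L/2$. Hence the
level $\theta$ of any test of $\pi$ with strength $L$ satisfies
\begin{equation}
\theta\leq V^\pi+\epsilon(W_\pi+1),\qquad\mbox{and}\qquad
\theta\leq V^\pi+\epsilon(W_\pi+1-2^{L/2})\ \mbox{ if }L\geq2.
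\label{eq:theta}
\end{equation}

\emph{Step 2: The highest index does not fall far below $V^*$.} Fix an optimal
policy $\pi^*$ and write $W_*=W_{\pi^*}$. Feasibility gives
$z_j^{\pi^*}\leq W_*$. Since $2^{-j}\leq\epsilon2^{g_j}$ and $y\leq2^y$,
\[
U_j^{\pi^*}\geq V^*-\epsilon(W_*-g_j)^+2^{g_j}-\epsilon e^{W_*^2/8}
\geq V^*-\epsilon\bigl(2^{W_*}+e^{W_*^2/8}\bigr).
\]
Let $Y$ be the sum of $2^L$ over the strengths $L$ at which $\pi^*$ is
rejected, and put $Z=2^{W_*}+e^{W_*^2/8}+Y\geq2$. Throughout the search,
\begin{equation}
\max_{\pi\in\Pi}u(\pi)\geq u(\pi^*)\geq V^*-\epsilon Z .
\label{eq:top}
\end{equation}
There is at most one test of $\pi^*$ with a given strength $L\geq2$.
By~(\ref{eq:theta}), it has $\omega\leq0$ unless $W_*>2^{L/2}-1$.
By~(\ref{eq:W}) and Lemma~\ref{lem:test}(a), the probability that it takes
place and rejects is at most $p_L=6e^{-2(2^{L/2}-1)^2}+3e^{-8L}$. Put $p_1=1$.
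A sum of distinct powers of two is at most twice the supremum of its terms, so
$E[Y^8]\leq2^8\sum_{L\geq1}2^{8L}p_L\leq c$. Also $E[2^{8W_*}]\leq c$ and
$E[e^{W_*^2}]\leq c$ by~(\ref{eq:W}). With $B_\pi=W_\pi+Z$, we conclude that
\begin{equation}
E[Z^8]\leq E[B_\pi^8]\leq c .
\label{eq:B}
\end{equation}

\emph{Step 3: Cost of screening.} Fix $\pi$ and omit it from $W,B,a,\Lambda,D$.
The bounds in this step hold on each sample path. Suppose that screening stage
$j+1$ of $\pi$ is run, and write $g=g_j$ and $z=z_j^\pi$. Then $\pi$ was not
cleared at stage $j$, and $U_j^\pi\geq V^*-\epsilon Z$ by~(\ref{eq:top}).
Together with~(\ref{eq:U}), this gives
\begin{equation}
V^*-V^\pi+\epsilon e^{z^2/8}\leq\epsilon Z+(3g+W)2^{-j}.
\label{eq:awake}
\end{equation}
Since $1+3g\leq4^g$, it follows that
\[
e^{z^2/8}\leq D/\epsilon+Z+(3g+W)2^g\leq(e+D/\epsilon)\,B\,8^g .
\]
Thus $z^2\leq8(\Lambda+\ln B+g\ln8)$. As $\Lambda\geq1$, $B\geq 2$, and $g$ is
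an integer, we get $z\leq cB(\sqrt\Lambda+g)$.

Next we bound $s=2^j\epsilon a=2^j\max\{\epsilon,V^*-V^\pi,J^\pi-K\}$. If $j<k$,
then $2^j\epsilon<1$. If $j\geq k$, then $\hat J_j^\pi>K+\epsilon$, so
$z\geq2^g-g\geq2^{g-1}=2^j\epsilon/2$. In both cases $2^j\epsilon\leq1+2z$.
By~(\ref{eq:awake}), $2^j(V^*-V^\pi)\leq(1+2z)Z+3g+W$. By the definitions of
$z$ and $W$, $2^j(J^\pi-K)\leq z+2g+W$. Therefore
\[
s\leq(1+2z)Z+z+3g+W\leq cB^2(\sqrt\Lambda+g).
\]
If $s\geq1$, then $g=|\log_2(s/a)|\leq\log_2a+2\sqrt s$. Substituting this and
solving the quadratic inequality in $\sqrt s$ yields
$s\leq cB^4(\sqrt\Lambda+\ln a)$. The same bound is trivial if $s<1$.

Stages $0,\ldots,j+1$ use at most $\frac{16}34^j=\frac{16}3s^2/(a\epsilon)^2$
rollouts, and stage 0 alone uses $1\leq1/(a\epsilon)^2$. So the number of
screening rollouts of $\pi$ is at most
\begin{equation}
cB^8\,\frac{\Lambda+\ln^2a}{a^2\epsilon^2}.
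\label{eq:screen}
\end{equation}

\emph{Step 4: Cost of testing.} Suppose that $\pi$ is tested at least once.
By~(\ref{eq:theta}) and~(\ref{eq:top}), $V^*-V^\pi\leq\epsilon(B+1)$. Since
$\pi$ was cleared at some stage $j\geq k$,
\[
J^\pi-K\leq\epsilon+(g_j+W)2^{-j}\leq\epsilon(W+3/2)\leq\epsilon B .
\]
Hence $a\leq2B$. If $\pi$ is tested with strength $L\geq2$,
then~(\ref{eq:theta}) and~(\ref{eq:top}) give
$2^{L/2}\leq D/\epsilon+B+1\leq(e+D/\epsilon)B$, so $L\leq3B\Lambda$. Strengths
double, so the strengths of all tests of $\pi$ add up to at most
$6B\Lambda\leq24B^3\Lambda/a^2$.

Let $S$ be the sum of the strengths of all tests in the search.
By~(\ref{eq:B}), $E[S]\leq c\sum_\pi\Lambda_\pi/a_\pi^2$. Apply
Lemma~\ref{lem:test}(c) to each test, conditionally on the history before it.
The expected number of rollouts in all tests is at most
\[
\frac1{\epsilon^2}\biggl(72E[S]+140\sum_{q\geq1}
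q\Pr\{\mbox{test $q$ is run and accepts}\}\biggr)\leq\frac{212E[S]}{\epsilon^2},
\]
because at most one test accepts, and its number $q$ is at most $S$.
With~(\ref{eq:B}) and~(\ref{eq:screen}), this proves the bound on $E[T_k]$.
Every pass through the loop uses a rollout, so the search stops almost surely.

\emph{Step 5: Accuracy.} Let $\hat\omega$ be the value of $\omega$ in the
accepting test. Its level is at least $V^*-\epsilon Z$, so
$\ell(\sigma_k)\leq\hat\omega+\epsilon Z$. Lemma~\ref{lem:test}(b), again
applied conditionally, gives for $y\geq1$
\[
\Pr\{\hat\omega\geq(4+y)\epsilon\}\leq\sum_{q\geq1}e^{-8qy^2}\leq2e^{-8y^2}.
\]
This and~(\ref{eq:B}) imply $E[\ell(\sigma_k)^3]\leq c\epsilon^3$.
\end{IEEEproof}

\subsection{The PAL algorithm performance}
\label{sec:pal}

We first check that the veto rarely does harm. For $m\geq1$, let $G_m$ be the
event that all $2M$ means $\bar V_m^\pi,\bar J_m^\pi$ are within $\eta_m$ of
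their expectations, and let $G_0$ be the sure event. For $m\geq 1$, Hoeffding's
inequality gives
\begin{equation}
\Pr\{G_m^c\}\leq4Me^{-2m\eta_m^2}=\frac1{Mm^2}.
\label{eq:G}
\end{equation}
On $G_m$, the set $\Pi_m$ contains every optimal policy. A leader therefore has
value at least $V^*-2\eta_m$ and cost at most $K+2\eta_m$. On the same event, a
vetoed candidate either has cost above $K+2\eta_m$ or has value more than
$2\eta_m$ below that of a feasible policy. So at every iteration, with the
current $\sigma$ and $m$,
\begin{equation}
\ell(\pi(n))\leq\ell(\sigma)+\mathbf 1\{G_m^c\}.
\label{eq:veto}
\end{equation}

Almost-sure convergence needs neither distinct values nor strict feasibility.

\begin{thm}
\label{thm:as}
Almost surely, the output $\pi(n)$ of PAL is optimal for all sufficiently large
$n$. If some optimal policy $\pi^*$ has $J^{\pi^*}<K$, then for $N\geq2M$,
\[
\Pr\{\pi(N)\mbox{ is not optimal}\}\leq4Mm\,e^{-m\kappa^2/64},
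\]
where $m=\lfloor N/(2M)\rfloor$ and
$\kappa=\min\{\Delta_{\min},K-J^{\pi^*}\}$.
\end{thm}
\begin{IEEEproof}
By Theorem~\ref{thm:search}, every search stops and
$\Pr\{\ell(\sigma_k)>0\}\leq c\,8^{-k}/\Delta_{\min}^3$. These probabilities
are summable, as are those in~(\ref{eq:G}). The first claim follows from the
Borel--Cantelli lemma and~(\ref{eq:veto}).

If $\eta_m>\kappa/8$, the stated bound exceeds one. Assume
$\eta_m\leq\kappa/8$. With probability at least $1-4Me^{-m\kappa^2/32}$, all
$2M$ sweep means are within $\kappa/8$ of their expectations. On this event,
$\bar J_m^{\pi^*}\leq K-\eta_m$. Hence $\pi^*\in\Pi_m$, and a leader has loss
at most $\kappa/4<\Delta_{\min}$, so it is optimal. A nonoptimal candidate has
$J^\sigma\geq K+\kappa$ or $V^\sigma\leq V^*-\kappa$. In the first case
$\bar J_m^\sigma\geq K+7\kappa/8>K+3\eta_m$. In the second case
$\bar V_m^{\pi^*}-\bar V_m^\sigma\geq3\kappa/4>4\eta_m$. Either way it is
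vetoed. Thus $\pi(N)$ is optimal on this event.
\end{IEEEproof}

Strict feasibility cannot be dropped from the second claim. Let $\pi_0$ have no
reward and no cost. Let $\pi_1$ earn $1-\gamma$ in every period and incur a
single cost $(1-\beta)\zeta$ at time zero, where $\zeta$ is Bernoulli with mean
$p$. Take $K=(1-\beta)/2$. Then $\pi_1$ is optimal for $p=1/2$ and $\pi_0$ is
optimal for $p>1/2$. The relative entropy between Bernoulli laws satisfies
\begin{equation}
\kl(y,y')\geq y\ln(1/y')-\ln2 .
\label{eq:kl}
\end{equation}
For any algorithm, let $y_N(p)=\Pr\{\pi(N)=\pi_0\}$. The data-processing
inequality gives $\kl(y_N(p),y_N(1/2))\leq N\kl(p,1/2)$. If $y_N(p)\to1$ for
every $p>1/2$, then~(\ref{eq:kl}) gives
$\limsup_N\frac1N\ln(1/y_N(1/2))\leq\kl(p,1/2)$, which tends to zero as
$p\downarrow1/2$. So the error probability at $p=1/2$ does not decay
exponentially. In this same example with $p=1/2$, FTAL and AUER
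of~\cite{chang} declare $\pi_1$ infeasible with probability tending to $1/2$,
for every simulation horizon. Their average loss does not tend to zero.

We now state the main result. It has a free parameter $\delta$, like the
expected-performance theorems of~\cite{chang}, and $\delta=0$
gives~(\ref{eq:intro}).

\begin{thm}
\label{thm:exp}
There is a universal constant $c$ such that, whenever $\Pi$ contains a feasible
policy, PAL satisfies for all $N\geq1$ and $\delta\geq0$
\[
\bar\ell_N\leq c\,\delta+\frac cN\sum_{\pi\in\Pi}
\frac1{\max\{\delta,\Delta_\pi\}}
\ln\biggl(e+\frac{D_\pi}{\max\{\delta,\Delta_\pi\}}\biggr).
\]
\end{thm}
\begin{IEEEproof}
Since $\ell\leq1$, we may assume $\delta\leq1$. Let $\epsilon_k=2^{-k}$. Let
$k_0$ be the least $k\geq 0$ with $\epsilon_k\leq\delta$, and $k_0=\infty$ if
$\delta=0$. Then $\epsilon_k>\delta/2$ for $k\leq k_0$. Write $\sigma_{-1}$ for
the initial candidate. Theorem~\ref{thm:search}, Jensen's inequality, and the
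inequality $\ell\leq\ell^3/\Delta_{\min}^2$ give
\begin{equation}
E[\ell(\sigma_{k-1})]\leq c\min\{\epsilon_k,\epsilon_k^3/\Delta_{\min}^2\}
\label{eq:cand}
\end{equation}
for $k\geq1$. This also holds for $k=0$, because $\Delta_{\min}\leq1$.

The policy $\sigma_{k-1}$ is the candidate for at most $2T_k$ iterations. It is
independent of $T_k$, since each search uses only its own rollouts. Each value
of $m$ lasts at most $2M$ iterations, so by~(\ref{eq:G}) the indicators
in~(\ref{eq:veto}) have total expectation at most $\sum_{m\geq 1}2/m^2<4$.
Hence
\[
N\bar\ell_N\leq4+2\sum_{0\leq k\leq k_0}E[\ell(\sigma_{k-1})]\,E[T_k]
+N\sum_{k\geq k_0}E[\ell(\sigma_k)].
\]
By~(\ref{eq:cand}), the last term is at most $cN\delta$. By~(\ref{eq:cand}) and
Theorem~\ref{thm:search}, the middle term is at most
$c\sum_\pi\sum_{k\leq k_0}F_{\pi,k}$, where
\[
F_{\pi,k}=\min\Bigl\{\epsilon_k,\frac{\epsilon_k^3}{\Delta_{\min}^2}\Bigr\}
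\frac{\ln(e+D_\pi/\epsilon_k)+\ln^2a_{\pi,k}}{a_{\pi,k}^2\epsilon_k^2},\qquad
a_{\pi,k}=\max\Bigl\{1,\frac{\ell(\pi)}{\epsilon_k}\Bigr\}.
\]
Fix $\pi$, and put $\bar\Delta=\max\{\delta,\Delta_\pi\}\leq 1$ and
$\bar\Lambda=\ln(e+D_\pi/\bar\Delta)\geq1$. It suffices to show that
$\sum_{k\leq k_0}F_{\pi,k}\leq c\bar\Lambda/\bar\Delta$. The additive 4 is then
absorbed, as $\bar\Lambda/\bar\Delta\geq1$.

If $\epsilon_k>\bar\Delta/2$, then $a_{\pi,k}\leq2$ and
$F_{\pi,k}\leq c\bar\Lambda/\epsilon_k$. These terms add up to at most
$c\bar\Lambda/\bar\Delta$. Terms with $\epsilon_k\leq\bar\Delta/2$ and
$k\leq k_0$ occur only if $\bar\Delta=\Delta_\pi$, and there are two cases.
If $\pi$ is optimal, then $a_{\pi,k}=1$, $D_\pi=0$, and
$\bar\Delta=\Delta_{\min}$. So $F_{\pi,k}\leq\epsilon_k/\bar\Delta^2$, and these
terms add up to at most $1/\bar\Delta$. If $\pi$ is not optimal, then
$a_{\pi,k}=\bar\Delta/\epsilon_k\geq2$ and
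\[
F_{\pi,k}\leq
\frac{\bar\Lambda+\ln a_{\pi,k}+\ln^2a_{\pi,k}}{a_{\pi,k}\,\bar\Delta}.
\]
Since $a_{\pi,k}$ doubles with $k$, these terms add up to at most
$c\bar\Lambda/\bar\Delta$.
\end{IEEEproof}

To compare with~\cite{chang}, suppose that all policies are feasible and
disregard the horizon truncation used there. Our logarithms then equal one. The
distance from a nonoptimal value to $V^*$ is at least its distance to the next
higher value, so our sum is no larger, up to a constant, than the sum in the
FTAL bound. For the values $1/M,2/M,\ldots,1$ and $\delta=0$, the FTAL bound is
$O(M^2/N)$ with at least $M$ trajectories per iteration.
Theorem~\ref{thm:exp} gives $O(M\ln M/N)$ with one.

\subsection{The performance of an arbitrary algorithm}

Let $d=(d_1,\ldots,d_{M-1})\in(0,1/4]^{M-1}$ and $\lambda\in[1,\infty]$. Let
$\mathcal P(d,\lambda)$ be the class of problems with $K=1/2$ whose policies
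can be labeled $\pi_0,\ldots,\pi_{M-1}$ so that $\pi_0$ is optimal and
\[
\ell(\pi_i)\geq d_i,\qquad D_{\pi_i}\leq\lambda\,\ell(\pi_i),\qquad
i=1,\ldots,M-1 .
\]
The second condition is void for $\lambda=\infty$. For finite $\lambda$ it says
that $V^\pi-\lambda(J^\pi-K)^+\leq V^*$ on $\Pi$, that is, $\lambda$ is an
exact penalty coefficient. Define
\[
\varphi(y)=\frac{\ln(e+\min\{\lambda,1/y\})}y,\quad
\Phi(\delta)=\sum_{i=1}^{M-1}\varphi(\max\{\delta,d_i\}),\quad
\rho_N=\inf_{\delta\geq0}\Bigl\{\delta+\frac{\Phi(\delta)}N\Bigr\}.
\]
The function $\varphi$ is decreasing. Let $\nu$ be the number of intervals
$(2^{-r-1},2^{-r}]$, $r=2,3,\ldots$, that contain some $d_i$.

We use the following change-of-measure inequality~\cite{garivier}. Suppose that
two problems, with expectations $E$ and $E'$, differ only in the law of the
observations from one policy, these laws being $P$ and $P'$. Let $\tau$ be the
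number of simulations of that policy in the first $t$ iterations, and let
$Q\in[0,1]$ be determined by those iterations. Then
\begin{equation}
\kl(E[Q],E'[Q])\leq E[\tau]\,\mathrm{KL}(P,P').
\label{eq:change}
\end{equation}

\begin{thm}
\label{thm:lower}
There are universal constants $c_1,c_2>0$ with the following property. Let
$d\in(0,1/4]^{M-1}$, $\lambda\in[1,\infty]$, and $N\geq32M$. Every algorithm
that uses one black-box trajectory per iteration, even if it knows $d$,
$\lambda$, and $N$, satisfies
\[
\sup_{\mathcal P(d,\lambda)}\bar\ell_N\geq
\frac{c_1\,\rho_N}{1+\nu/\sqrt\lambda},
\]
while PAL satisfies $\sup_{\mathcal P(d,\lambda)}\bar\ell_N\leq c_2\,\rho_N$.
In particular, the minimax value is $\Theta(\rho_N)$ for every $d$ if
$\lambda=\infty$, and more generally whenever $\lambda\geq\nu^2$.
\end{thm}
\begin{IEEEproof}
For a problem in the class, $D_{\pi_i}\leq\min\{1,\lambda\Delta_{\pi_i}\}$. So
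the term of $\pi_i$, $i\geq1$, in Theorem~\ref{thm:exp} is at most
$\varphi(\max\{\delta,d_i\})$. The term of $\pi_0$ is at most that of a policy
with loss $\Delta_{\min}$. This proves the upper bound. For the lower bound,
fix an algorithm and let $\mathcal L=N\sup_{\mathcal P(d,\lambda)}\bar\ell_N$.

\emph{Step 1: Scales.} The function $\Phi$ is continuous and positive, and
$\Phi(1/4)\leq4M\ln(e+4)<N/4$. Hence some $\delta\in(0,1/4)$ has
$N\delta=\Phi(\delta)$, and then $N\rho_N\leq2\Phi(\delta)$. Put
$\Gamma_r=2^{-r}$, and say that $i\geq1$ has \emph{scale} $r$ if
$\max\{\delta,d_i\}\in(\Gamma_r/2,\Gamma_r]$. Let $n_r$ be the number of such
$i$. From now on $r$ ranges over the scales with $n_r\geq1$. There are at most
$\nu$ of them, and each has $\delta\leq\Gamma_r\leq1/4$. Define
\[
v(y)=\min\{\lambda y,\sqrt y\},\qquad
\mu_r=\frac{v(\Gamma_r)}{\Gamma_r}=\min\{\lambda,2^{r/2}\}\geq1,\qquad
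S_r=\frac{n_r\ln(e+\mu_r)}{\Gamma_r}.
\]
Since $\mu_r\leq\min\{\lambda,2^r\}\leq\mu_r^2$, we have
$S_r\leq n_r\varphi(\Gamma_r)\leq2S_r$. Also
$\varphi(\Gamma_r/2)\leq4\varphi(\Gamma_r)$. Thus
\begin{equation}
\sum_rS_r\leq\Phi(\delta)\leq8\sum_rS_r .
\label{eq:S}
\end{equation}
Let $t_r=\lceil S_r/(64\Gamma_r)\rceil$. As $S_r\leq N\delta\leq N\Gamma_r$, we
have $t_r\leq N$.

\emph{Step 2: The problems.} The states are $x$ and four absorbing states
labeled by $\{0,1\}^2$. Policy $\pi_i$ takes action $i$ at $x$. This action
draws independent Bernoulli variables $\xi$ and $\zeta$ and leads to the state
$(\xi,\zeta)$. In every period, including the first, the reward is
$(1-\gamma)\xi$ and the cost is $(1-\beta)\zeta$. A trajectory reveals only
$(\xi,\zeta)$, whose means are $V^{\pi_i}$ and $J^{\pi_i}$.

In the \emph{base problem}, $V^{\pi_0}=J^{\pi_0}=0$, and for $i$ of scale $r$,
\[
V^{\pi_i}=v(\Gamma_r),\qquad J^{\pi_i}=1/2+\Gamma_r .
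\]
Write $\ell_0$, $E_0$, and $\Pr_0$ for its loss, expectation, and probability.
Here $\pi_0$ is optimal, $\ell_0(\pi_i)=\Gamma_r\geq d_i$, and
$D_{\pi_i}\leq\lambda\Gamma_r$, so the base problem is in the class.

\emph{Problem $i$} is obtained by changing $J^{\pi_i}$ to $1/2-\Gamma_r$. Then
$\pi_i$ is optimal, and $\pi_0$ has loss $v(\Gamma_r)\geq d_i$ and no excess
value. For the remaining policies the loss does not decrease and the excess
value does not increase. Exchanging the labels $0$ and $i$ shows that problem
$i$ is in the class.

A policy with $\ell_0\leq\Gamma_r/4$ has value at most
$v(\Gamma_r/4)\leq v(\Gamma_r)/2$. Its loss in problem $i$ is therefore at
least $\mu_r\Gamma_r/2$. The relative entropy between the two laws of $\pi_i$
is
\[
\kl(\tfrac12+\Gamma_r,\tfrac12-\Gamma_r)
=2\Gamma_r\ln\frac{1+2\Gamma_r}{1-2\Gamma_r}\leq16\Gamma_r^2 .
\]

\emph{Step 3: One scale.} Fix $r$. In the base problem, some $\pi_i$ of scale
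$r$ is simulated at most $t_r/n_r$ times in expectation during the first $t_r$
iterations. Let $Q$ be the fraction of the iterations $n\leq t_r$ with
$\ell_0(\pi(n))\leq\Gamma_r/4$. Let $y_r$ and $y_r'$ be the expectations of $Q$
in the base problem and in problem $i$. By~(\ref{eq:kl})
and~(\ref{eq:change}),
\[
y_r\ln(1/y_r')-\ln2\leq16\Gamma_r^2\,t_r/n_r\leq\tfrac14\ln(e+\mu_r)+1 .
\]
Suppose that $y_r\geq1/2$. Then
$1/y_r'\leq4e^2\sqrt{e+\mu_r}\leq60\sqrt{\mu_r}$. Problem $i$ gives
$\mathcal L\geq t_ry_r'\mu_r\Gamma_r/2$, and so
\begin{equation}
S_r\leq c\,\mathcal L/\sqrt{\mu_r}.
\label{eq:caseA}
\end{equation}
Suppose instead that $y_r<1/2$. Then
\begin{equation}
S_r\leq64\Gamma_rt_r\leq
128\sum_{n=1}^N\Gamma_r\Pr\nolimits_0\{\Gamma_r<4\ell_0(\pi(n))\}.
\label{eq:caseB}
\end{equation}

\emph{Step 4: All scales.} We have
$\sum_r\mu_r^{-1/2}\leq\sum_r(\lambda^{-1/2}+2^{-r/4})\leq\nu/\sqrt\lambda+5$.
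So the scales satisfying~(\ref{eq:caseA}) contribute at most
$c(1+\nu/\sqrt\lambda)\mathcal L$ to $\sum_rS_r$. For any $y\geq0$, the powers
of two below $4y$ add up to at most $8y$. So the scales
satisfying~(\ref{eq:caseB}) contribute at most
$1024\sum_{n=1}^NE_0[\ell_0(\pi(n))]\leq1024\mathcal L$. By~(\ref{eq:S}),
\[
N\rho_N\leq2\Phi(\delta)\leq16\sum_rS_r\leq c(1+\nu/\sqrt\lambda)\,\mathcal L ,
\]
which is the lower bound.
\end{IEEEproof}

If $N\geq\Phi(0)/\min_id_i$, the infimum defining $\rho_N$ is attained at
$\delta=0$. For such $N\geq32M$ and $\lambda=\infty$, the minimax value is thus
of order $N^{-1}\sum_i\ln(1/d_i)/d_i$. If all $d_i$ are equal, then $\nu=1$,
and for every $\lambda\in[1,1/d_1]$ the minimax value is of order
$M\ln(e+\lambda)/(Nd_1)$. The optimal policy is strictly feasible in every
problem used in the proof, so the logarithm is not caused by optima on the
boundary.

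\section{Concluding Remarks}
\label{sec:conc}

The upper bounds use only that each policy yields independent unbiased samples
in $[0,1]^2$. Reward and cost may be dependent, and the state and action spaces
may be infinite. The results therefore apply to any finite selection problem
with bounded outputs and one constraint on a mean. We have not tried to make
the universal constants small.

Theorem~\ref{thm:lower} concerns the worst case over a class, and we do not
claim that PAL is optimal on each individual problem. In particular,
Theorem~\ref{thm:exp} charges $1/\Delta_{\min}$ for every optimal policy, as
does the FTAL bound of~\cite{chang}. We leave open whether this charge can be
removed under a constraint, as well as the exact minimax order when $\lambda$
is much smaller than $\nu^2$ and the sharp dependence on the number of
constraints.

\end{document}
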